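# A Short Proof of Sublevel-Set Stability and the $\mathcal L_2$-Gain Bound for Quantized Decentralized Periodic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Mazo [1] certify set stability and an $\mathcal L_2$-gain for asynchronous decentralized periodic event-triggered control (ADPETC) of linear plants by one linear matrix inequality (LMI). We give a short, self-contained proof of their theorem. The LMI alone implies that the Lyapunov function satisfies $V^+\le\max\{V,c_0\}$ at every jump, and both conclusions then follow by integrating one inequality. No event patterns or crossing times are needed, and the level $c_0$ is at most the original one. The printed statement needs two corrections: the error constant in the LMI must cover all signs of the quantization errors, and stability holds for the sublevel sets $\{V\le c\}$, $c\ge c_0$, rather than for arbitrary compact sets containing them. Counterexamples show that the statement fails without either correction. Attractivity and the gain bound do hold for all such compact sets.

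## 1 Introduction

When a feedback loop is closed over a wireless network, each message costs bandwidth and battery charge, so messages should be few and short. In [2], Heemels, Donkers and Teel analyze event conditions that are checked periodically, using a clock-dependent Lyapunov function $V$ obtained from a Riccati differential equation. In [3], Liberzon and Nešić obtain input-to-state stability with a zooming quantizer. In [4], Mazo and Cao let each sensor trigger independently against its share of a global threshold. In [1], Fu and Mazo combine these elements into ADPETC, extending their earlier work [5]. Their main result, Theorem 7, derives stability of a compact set and an $\mathcal L_2$-gain from one LMI. Systems with periodic jumps can also be studied by lifting [6], but the only proof of this theorem that we know is the original one.

That proof uses the LMI for jumps that start outside a small ball. Jumps from inside the ball are estimated separately, by a maximum over all subsets of channels that may trigger. For the gain, the time axis is cut at the entries to and exits from the target set, and three possible long-run behaviours are treated in turn. Two lemmas on the Riccati equation are imported from [2].

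We observe that the LMI controls the small states as well. It forces its own multiplier to be at most the largest eigenvalue of the terminal Lyapunov matrix, and this gives one inequality valid at all jumps. Compared with [1], the ball and the maximum over event patterns disappear. The partition of time disappears too, because a nonnegative function has zero derivative wherever it vanishes and is differentiable. The two corrections to the statement are explained in Sections 4 and 5. The argument in [1] needs them as well.

The other ingredients are not new. The LMI, the comparison with the jump in which every channel transmits, and the truncation of $V$ come from [1]. The function $V$ and Lemma 4 come from [2]. We prove that lemma by the classical linearization of the Riccati equation [7], so that no result of [1] or [2] is assumed.

## 2 Preliminaries and problem definition

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $(a,b)$ for a stacked column vector, and $[s]_+:=\max\{s,0\}$. A superscript $+$ marks a value just after a jump.

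The closed-loop state is $\xi=(\xi_p,\xi_c,\hat y,\hat v)\in\mathbb R^n$. It consists of the plant state, the controller state, the held measurement and the held control input. Put $\hat u:=(\hat y,\hat v)$ and $\xi':=(\xi_c,\hat y,\hat v)$. A clock $\tau$ runs up to the sampling period $h>0$, and $(\xi,\tau)$ may start anywhere in $\mathcal X:=\mathbb R^n\times[0,h]$.

Between samples, $\dot\xi_p=A_p\xi_p+B_p\hat v+Ew$, where $w$ is a disturbance, and $\xi'$ is constant. We abbreviate this as
$$\dot\xi=\bar A\xi+\bar Bw,\qquad \dot\tau=1. \tag{1}$$

Given $\eta_{\min}>0$, $\varrho>0$ and $0<\mu<1$, the global threshold is
$$\eta=\mu^{-n_\mu}\eta_{\min},\qquad n_\mu:=\max\left\{0,\left\lceil\log_{1/\mu}\frac{|\xi'|}{\varrho\eta_{\min}}-1\right\rceil\right\}, \tag{2}$$
with $n_\mu=0$ if $\xi'=0$. It is computed initially and after each jump. Since $\xi'$ is held, (2) is still valid when the next jump occurs.

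Fix weights $\theta_i>0$ with $|\theta|=1$. At $\tau=h$, let $u:=(C_p\xi_p,\;C_c\xi_c+D_c\hat y)$. Channel $i$ has an event if $|\hat u_i-u_i|\ge\theta_i\eta$, and the state jumps according to
$$\begin{aligned}
\hat u_i^+&=\hat u_i-\operatorname{sign}(\hat u_i-u_i)\left\lfloor\frac{|\hat u_i-u_i|}{\theta_i\eta}\right\rfloor\theta_i\eta,\\
\xi_p^+&=\xi_p,\qquad \xi_c^+=A_c\xi_c+B_c\hat y^+,\qquad \tau^+=0 .
\end{aligned} \tag{3}$$
The floor is zero in a channel without an event. Thus (1)–(3) is the impulsive model [1, (10), (15)], written without index sets.

By (3), the vector $e:=(\hat u^+-u)/\eta$ satisfies $|e_i|\le\theta_i$ in every channel, and
$$\xi^+=J\xi+\eta Le,\qquad
J:=\begin{bmatrix}I&0&0&0\\B_cC_p&A_c&0&0\\C_p&0&0&0\\0&C_c&D_c&0\end{bmatrix},\qquad
L:=\begin{bmatrix}0&0\\B_c&0\\I&0\\0&I\end{bmatrix}. \tag{4}$$
We call $\delta$ an *error bound* if
$$|Le|\le\delta\quad\text{whenever }|e_i|\le\theta_i\text{ for all }i. \tag{5}$$

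Let $\tilde z:=\bar C\xi+\bar Dw$. For a compact set $\mathcal A\subseteq\mathcal X$, the performance output $z_{\mathcal A}$ equals $0$ when $(\xi,\tau)\in\mathcal A$ and $\tilde z$ otherwise. We write $d_{\mathcal A}(t)$ for the distance from $(\xi(t),\tau(t))$ to $\mathcal A$.

**Definition 1** ([8], [2]). For $w=0$, the set $\mathcal A$ is *uniformly globally stable* if, for some $\alpha\in\mathcal K_\infty$, all solutions satisfy $d_{\mathcal A}(t)\le\alpha(d_{\mathcal A}(0))$. It is *uniformly globally attractive* if $d_{\mathcal A}(t)\to0$ uniformly over bounded sets of initial states. It is *uniformly globally pre-asymptotically stable* (UGpAS) if it has both properties. The *$\mathcal L_2$-gain* from $w$ to $z_{\mathcal A}$ is at most $\gamma$ if, for some $\alpha\in\mathcal K_\infty$,
$$\|z_{\mathcal A}\|_{\mathcal L_2}\le\alpha(|\xi(0)|)+\gamma\|w\|_{\mathcal L_2}$$
for all $w\in\mathcal L_2$ and all initial states.

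Jumps are $h$ apart, so ordinary time and the hybrid time of [8] give the same notions.

**Problem 2.** From the LMI of [1], obtain a UGpAS set for (1)–(3) and the gain bound $\gamma$.

## 3 Stability and $\mathcal L_2$-gain analysis

Fix $\rho>0$ and $\gamma>0$ with $\gamma^2>\lambda_{\max}(\bar D^{\mathrm T}\bar D)$, and put $M:=(I-\gamma^{-2}\bar D^{\mathrm T}\bar D)^{-1}\succ0$. As in [1, 2], let $V(x,r):=x^{\mathrm T}P(r)x$, where
$$\frac{dP}{dr}=-\bar A^{\mathrm T}P-P\bar A-2\rho P-\gamma^{-2}\bar C^{\mathrm T}\bar C-G^{\mathrm T}MG,\qquad P(h)=P_h, \tag{6}$$
and $G:=\bar B^{\mathrm T}P+\gamma^{-2}\bar D^{\mathrm T}\bar C$. The associated Hamiltonian matrix $H$ has blocks
$$\begin{aligned}
H_{11}&:=\bar A+\rho I+\gamma^{-2}\bar BM\bar D^{\mathrm T}\bar C,& H_{12}&:=\bar BM\bar B^{\mathrm T},\\
H_{21}&:=-\bar C^{\mathrm T}(\gamma^2I-\bar D\bar D^{\mathrm T})^{-1}\bar C,& H_{22}&:=-H_{11}^{\mathrm T}.
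\end{aligned}$$
Let $F_{ij}(r)$ be the blocks of $F(r):=e^{-Hr}$. When $F_{11}$ is invertible on $[0,h]$, the matrix $-F_{11}^{-1}(h)F_{12}(h)$ is positive semidefinite (see the Appendix), and we factor it as $\bar S\bar S^{\mathrm T}$. Define
$$\begin{aligned}
\tilde F_1&:=F_{11}^{-\mathrm T}(h)P_h\bar S,\qquad \tilde F_3:=I-\bar S^{\mathrm T}P_h\bar S,\\
\tilde F_2&:=F_{11}^{-\mathrm T}(h)P_hF_{11}^{-1}(h)+F_{21}(h)F_{11}^{-1}(h).
\end{aligned}$$

**Assumption 3.** $F_{11}(r)$ is invertible for $r\in[0,h]$. There are $P_h\succ0$, $\epsilon>0$ and an error bound $\delta$ such that $\tilde F_3\succ0$ and, with $\kappa:=\epsilon\delta^2/\varrho^2$,
$$\begin{bmatrix}
\epsilon I&\tilde F_1&\tilde F_2&-\epsilon J\\
\tilde F_1^{\mathrm T}&\tilde F_3&0&0\\
\tilde F_2^{\mathrm T}&0&\tilde F_2&0\\
-\epsilon J^{\mathrm T}&0&0&P_h+\epsilon J^{\mathrm T}J-\kappa I
\end{bmatrix}\succeq0. \tag{7}$$

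These are the hypotheses of [1, Lemma 6], with $\delta$ in the role of the constant $|\bar\Delta_{\bar{\mathcal J}}|$ there; see Section 4. We first record the known facts about the flow.

**Lemma 4** ([2]). *Under Assumption 3, (6) has a symmetric solution $P(r)\succ0$ on $[0,h]$, and*
$$P(0)=\tilde F_2+\tilde F_1\tilde F_3^{-1}\tilde F_1^{\mathrm T}. \tag{8}$$
*Along (1), almost everywhere,*
$$\dot V\le-2\rho V-\gamma^{-2}|\tilde z|^2+|w|^2. \tag{9}$$

We turn to the jumps. Put
$$\lambda:=\lambda_{\max}(P_h),\qquad c_0:=\lambda\varrho^2\eta_{\min}^2 .$$

**Lemma 5.** *Under Assumption 3, every jump satisfies*
$$V(\xi^+,0)\le\max\{V(\xi,h),c_0\}.$$

Let $\mathcal A_c:=\{(x,r)\in\mathcal X: V(x,r)\le c\}$ and $\bar\lambda:=\max_{r\in[0,h]}\lambda_{\max}(P(r))$.

**Theorem 6.** *Consider (1)–(3) under Assumption 3. Let $c\ge c_0$, and let $\mathcal A\subseteq\mathcal X$ be any compact set containing $\mathcal A_c$.*

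*(i) For $w=0$, the set $\mathcal A_c$ is UGpAS and $\mathcal A$ is uniformly globally attractive.*

*(ii) The $\mathcal L_2$-gain from $w$ to $z_{\mathcal A}$ is at most $\gamma$. Explicitly,*
$$\|z_{\mathcal A}\|_{\mathcal L_2}\le\gamma\bar\lambda^{1/2}|\xi(0)|+\gamma\|w\|_{\mathcal L_2}.$$

The set $\underline{\mathcal A}$ in [1, Theorem 7] is $\mathcal A_c$ with $c=\bar\lambda\bar\varrho^2\eta_{\min}^2$. Here $\bar\varrho$ is a maximum over event patterns, and the pattern in which all channels trigger gives $\bar\varrho\ge|J|\varrho\ge\varrho$. Hence $c\ge c_0$, and Theorem 6 applies to $\underline{\mathcal A}$ and to every compact $\mathcal A\supseteq\underline{\mathcal A}$.

## 4 Practical considerations

Theorem 6 departs from the printed statement of [1, Theorem 7] in two places, and both matter in a design.

**The error bound.** In [1], the LMI is written with $|\bar\Delta_{\bar{\mathcal J}}|=|L\theta|$, and the proof of Lemma 6 there uses (5) for this value. Let $e_y$ and $\theta_y$ be the sensor parts of $e$ and $\theta$. The function $|Le|^2=|e|^2+|B_ce_y|^2$ is convex, so the least error bound $\delta_*$ is given by
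$$\delta_*^2=1+\max_{\sigma_i=\pm1}|B_c\operatorname{diag}(\sigma)\theta_y|^2 .$$
The value $|L\theta|$ corresponds to taking every $\sigma_i=1$. It equals $\delta_*$ if, for example, $B_c^{\mathrm T}B_c$ has nonnegative entries. Whenever $|L\theta|=\delta_*$, Theorem 6 applies with the printed LMI unchanged. In general $|L\theta|$ is too small, and Section 5 shows that both conclusions can then fail.

The correction does not affect feasibility, because (7) involves $\delta$ and $\varrho$ only through $\delta/\varrho$. Any solution of the printed LMI satisfies Assumption 3 once $\varrho$ is multiplied by $\delta_*/|L\theta|$. One may also use $\delta=|L|$, which is always an error bound.

**The target set.** In [1], UGpAS is asserted for any compact $\mathcal A\supseteq\underline{\mathcal A}$. However, stability does not pass to supersets. Take $(x,0)\notin\underline{\mathcal A}$ and $\mathcal A:=\underline{\mathcal A}\cup\{(x,0)\}$. The solution from $(x,0)$ has $d_{\mathcal A}(0)=0$. It leaves $\mathcal A$ immediately, since the clock advances and $\underline{\mathcal A}$ is closed. So $\mathcal A$ is not stable.

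Theorem 6 retains the other assertions for arbitrary $\mathcal A$, namely attractivity and the gain bound. It gives UGpAS of $\mathcal A$ itself when $\mathcal A$ is a sublevel set of $V$, as it is in the example of [1].

## 5 Numerical example

This example shows that (5) cannot be replaced by the choice $\delta=|L\theta|$. Let $\xi_p$, $\xi_c$ and $\hat v$ be scalars and $\hat y\in\mathbb R^2$. Take $A_p=-1$, $B_c=[\,5\;\;{-5}\,]$ and $\bar C=I$, and let $B_p,E,C_p,A_c,C_c,D_c,\bar D$ be zero. Choose
$$\theta=(\tfrac23,\tfrac23,\tfrac13),\quad h=\ln2,\quad \rho=\mu=\tfrac12,\quad \varrho=3,\quad \epsilon=\tfrac94,\quad P_h=I .$$
Then $J=\operatorname{diag}(1,0,0,0,0)$, and $\delta=|L\theta|=1$ gives $\kappa=\frac14$.

Since $H_{12}=0$, the matrix $F_{11}(r)=e^{-H_{11}r}$ is invertible, $\bar S=0$, $\tilde F_1=0$ and $\tilde F_3=I$. As $\gamma\to\infty$, $\tilde F_2\to\operatorname{diag}(\frac12,2,2,2,2)$. In this limit, the Schur complement of the two middle blocks of (7) splits into
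$$\begin{bmatrix}7/4&-9/4\\-9/4&3\end{bmatrix}\quad\text{and four copies of}\quad\begin{bmatrix}1/4&0\\0&3/4\end{bmatrix}.$$
These matrices are positive definite, so the printed LMI holds for all large $\gamma$.

Now let $w=0$ and $\xi=a\,(0,10,1,-1,0)$ with $a>0$. Then $u=0$, and (2) gives $\eta\ge\mu|\xi'|/\varrho\ge5a/3$. Both sensor errors have size $a$, while their thresholds are at least $10a/9$. The actuator error is zero. No event occurs and $\xi_c^+=B_c\hat y=10a$, so $\xi$ is constant for all time.

Since $a$ is arbitrary, no compact set $\mathcal A$ is globally attractive, and $z_{\mathcal A}\notin\mathcal L_2$ for large $a$. Here $\delta_*=\sqrt{409}/3$, and Theorem 6 applies once $\varrho$ is raised to $\sqrt{409}$.

## 6 Conclusion and future work

With a valid error bound, the LMI of [1] gives $V^+\le\max\{V,c_0\}$ at every jump. Stability of the sublevel sets with $c\ge c_0$ and the gain bound then follow by integration. The proof uses the event mechanism only through (4) and the estimate $\varrho\eta\le\max\{\varrho\eta_{\min},|\xi|\}$. Whether a similar jump inequality holds in the presence of transmission delays is left open.

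## Appendix. Proofs

**Proof of Lemma 4.** Since $H$ is Hamiltonian, $F$ is symplectic. In particular, $F_{11}^{\mathrm T}F_{21}=F_{21}^{\mathrm T}F_{11}$ and $F_{11}^{\mathrm T}F_{22}-F_{21}^{\mathrm T}F_{12}=I$. Hence $F_{21}F_{11}^{-1}$ is symmetric, and $N:=-F_{11}^{-1}F_{12}$ satisfies
$$F_{11}N+F_{12}=0,\qquad F_{21}N+F_{22}=F_{11}^{-\mathrm T}. \tag{10}$$
Differentiating the first identity, and using $dF/dr=-HF$ and (10), gives
$$\frac{dN}{dr}=F_{11}^{-1}H_{12}F_{11}^{-\mathrm T}\succeq0 .$$
As $N(0)=0$, we obtain $0\preceq N(r)\preceq N(h)=\bar S\bar S^{\mathrm T}\prec P_h^{-1}$, where the last inequality is equivalent to $\tilde F_3\succ0$. So $Z:=P_h^{-1}-N$ is positive definite on $[0,h]$.

For symmetric $P$, expanding $G^{\mathrm T}MG$ turns (6) into
$$\frac{dP}{dr}=H_{21}+H_{22}P-PH_{11}-PH_{12}P .$$
By the product rule, $YX^{-1}$ solves this equation whenever $\frac{d}{dr}\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]=H\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ and $X$ is invertible. By (10), one such pair is
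$$\begin{bmatrix}X(r)\\Y(r)\end{bmatrix}:=F(h-r)\begin{bmatrix}P_h^{-1}\\I\end{bmatrix}
=\begin{bmatrix}F_{11}Z\\F_{21}Z+F_{11}^{-\mathrm T}\end{bmatrix}(h-r).$$
Therefore
$$P(r)=\big(F_{21}F_{11}^{-1}+F_{11}^{-\mathrm T}Z^{-1}F_{11}^{-1}\big)(h-r)$$
is symmetric and solves (6) on $[0,h]$. At $r=0$, the matrix inversion lemma gives $Z^{-1}(h)=P_h+P_h\bar S\tilde F_3^{-1}\bar S^{\mathrm T}P_h$, which proves (8).

Substituting (1) and (6) and completing the square gives
$$\dot V+2\rho V+\gamma^{-2}|\tilde z|^2-|w|^2=-(w-MG\xi)^{\mathrm T}M^{-1}(w-MG\xi)\le0,$$
which is (9). For $w=0$ it yields $V(x,r)\ge e^{2\rho(h-r)}V(e^{\bar A(h-r)}x,h)>0$ for all $x\ne0$. Thus $P(r)\succ0$. ∎

**Proof of Lemma 5.** For any $x,y\in\mathbb R^n$, evaluate the quadratic form of (7) at $(y,\,-\tilde F_3^{-1}\tilde F_1^{\mathrm T}y,\,-y,\,x)$. By (8), the result is
$$V(y,0)\le V(x,h)+\epsilon|y-Jx|^2-\kappa|x|^2. \tag{11}$$
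Taking $y=Jx$ gives $0\le(\lambda-\kappa)|x|^2$, so $\kappa\le\lambda$.

Since $\lceil s-1\rceil<s$ and $|\xi'|\le|\xi|$, (2) gives $\varrho\eta\le\max\{\varrho\eta_{\min},|\xi|\}$. By (4) and (5), $\epsilon|\xi^+-J\xi|^2\le\kappa\varrho^2\eta^2$. Write $V:=V(\xi,h)$, so that $V\le\lambda|\xi|^2$. Then (11) with $x=\xi$ and $y=\xi^+$ gives
$$\begin{aligned}
V(\xi^+,0)&\le V+\kappa\big(\varrho^2\eta^2-|\xi|^2\big)\\
&\le V+\lambda\big[\varrho^2\eta_{\min}^2-|\xi|^2\big]_+\\
&\le V+[c_0-V]_+=\max\{V,c_0\}.\qquad∎
\end{aligned}$$

**Proof of Theorem 6.** Let $W:=[V-c]_+$. By Lemma 5 and $c\ge c_0$, $W$ does not increase at jumps. Between jumps it is absolutely continuous along solutions, and almost everywhere
$$\dot W\le-2\rho W-\gamma^{-2}|z_{\mathcal A}|^2+|w|^2. \tag{12}$$
Indeed, where $W>0$ this follows from (9), because $\dot W=\dot V$, $W\le V$ and $|z_{\mathcal A}|\le|\tilde z|$. Where $W=0$, the state lies in $\mathcal A$, so $z_{\mathcal A}=0$. There $W$ is at its minimum, so $\dot W=0$ whenever the derivative exists.

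(i) For $w=0$, (12) and the jump inequality give $W(t)\le e^{-2\rho t}W(0)$. On $\mathcal X$, the function $W$ is continuous, vanishes exactly on the compact set $\mathcal A_c$, and tends to infinity with $|x|$. Hence $\alpha_1(d_{\mathcal A_c})\le W\le\alpha_2(d_{\mathcal A_c})$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$. Both claims follow from
$$d_{\mathcal A}(t)\le d_{\mathcal A_c}(t)\le\alpha_1^{-1}\big(e^{-2\rho t}\alpha_2(d_{\mathcal A_c}(0))\big).$$

(ii) Integrate (12) over $[0,T]$. Since $W\ge0$ and the finitely many jumps do not increase it,
$$\gamma^{-2}\int_0^T|z_{\mathcal A}|^2\,dt\le W(0)+\int_0^T|w|^2\,dt\le\bar\lambda|\xi(0)|^2+\|w\|_{\mathcal L_2}^2 .$$
Let $T\to\infty$ and take square roots. ∎
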